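# Transparent Recursive Conditioning

Claude

*Autonomous unpublished manuscript*

### Exact inference with caches in memory that another program is using

## Abstract

Recursive conditioning computes the probability of evidence with $R=O(n\exp(w))$ recursive calls if it has room for its caches, where $n$ is the number of network variables and $w$ is the width of a given dtree. We show that the caches can be kept in memory that is already full and that remains in use by its owner. We assume variables with boundedly many values, words of $\Theta(\log R)$ bits, and network parameters that are one-word fixed-point numbers. Our algorithms are deterministic and have only $O(n)$ words of their own.

If the owner only reads, exact inference borrows $R$ words and takes $O(n^2R)$ steps, and any word can be read at any moment with three memory probes. If the owner also writes, $\mathrm{poly}(n)R^{5+\epsilon}$ words and steps suffice, and every request is served with $O(w+\log n)$ probes in the worst case.

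We also prove two limits. Borrowed memory can be removed at a cost polynomial in $R$ if reads are served by a one-to-one decoding with two nonadaptive probes. Moreover, any deterministic method that handles writes as ours does, by keeping part of the memory fixed, must borrow $R^3/\mathrm{poly}(n)$ words.

## 1 Introduction

Exact inference in Bayesian networks is often limited by memory. Darwiche's recursive conditioning [9] responds by using whatever memory is free. It takes $O(n\exp(w))$ time when all results can be cached, and $O(n\exp(w\log n))$ time in linear space. The extra $\log n$ in the exponent is conjectured to be unavoidable without space exponential in $w$ [1, 16].

One application proposed in [9] is inference as a background process, whose use of memory should go unnoticed by the user. The remedy offered there is to cache less. We ask a different question: *can the caches occupy memory that another program has filled, while that program continues to use it?*

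It is known that full memory can help a computation that restores it afterwards. This is *catalytic computation* [2]. That model, however, makes no promise about the owner's data until the computation is over. For a background process, we need the owner's accesses to be served quickly throughout the run.

We show that this is possible, under the assumptions on domains and words given in Section 2. Let $R$ be the number of calls made by recursive conditioning with full caching.

- **The owner only reads.** We borrow $R$ words and compute $\Pr(\mathbf e)$ exactly in $O(n^2R)$ steps, so the exponent of full caching is preserved. A read costs three probes. If all parameters are positive, $O(nR)$ steps give one word of relative precision.
- **The owner reads and writes.** We use $\mathrm{poly}(n)R^{5+\epsilon}$ words and steps, so the exponent is still $O(w)$. Each request costs $O(w+\log n)$ probes, even if the owner sees the state of the algorithm and chooses requests to disrupt it.

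The first result comes from treating the owner's data as noise. We add each intermediate result to a word of the owner and use the sum in later computations. The word can then be recovered by repeating one arithmetic operation and subtracting. The noise is removed only once, from the final answer.

The second result comes from recoding the owner's data in place, with no redundancy, so that certain bits cannot be changed by any short sequence of writes. These bits behave like read-only data, and the first algorithm runs on them.

Section 2 defines borrowed memory. Section 3 treats reads and Section 4 treats writes. Section 5 gives the two limits, Section 6 discusses earlier work, and Section 7 concludes. Proofs appear in Appendix A.

## 2 Borrowing Memory That Is in Use

We first recall the objects of [9]. A *dtree* is a full binary tree with one leaf for each conditional probability table (CPT). The *cutset* of an internal node $T$ consists of the variables shared by its children $T^l$ and $T^r$, except those in the cutset of an ancestor. The *context* of $T$ consists of the variables under $T$ that belong to the cutset of an ancestor. Their union is the *cluster* of $T$, and the cluster of a leaf is the family of its CPT. The *width* $w$ is the largest cluster size minus one. We write $\mathbf X^\#$ for the number of instantiations of $\mathbf X$.

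Fix evidence $\mathbf e$, and consider only instantiations consistent with it. For an instantiation $\mathbf y$ of its context, an internal node has the value

$$\mathsf{val}(T,\mathbf y)=\sum_{\mathbf c}\mathsf{val}(T^l,\mathbf{yc})\,\mathsf{val}(T^r,\mathbf{yc}),\tag{1}$$

where $\mathbf c$ ranges over instantiations of the cutset. The value of a leaf is the relevant CPT entry, or 1 if its variable is uninstantiated. The value of the root is $\Pr(\mathbf e)$. With full caching and no evidence, the number of recursive calls is

$$R=2\sum_{T\text{ internal}}\mathsf{cluster}(T)^\#=O(n\exp(w)).$$

We assume that $n\ge2$ and that each variable has between two and a constant number of values. A word has $b=\Theta(\log R)$ bits, with $b\ge c\log R$ for a sufficiently large constant $c$. Hence $b=O(w+\log n)=O(n)$. CPT entries are multiples of $2^{-b}$. The network, the evidence, and the dtree with its cutsets and contexts form a read-only input. Logarithms are to base 2.

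An algorithm has *private memory*, which includes its registers and stack. It also has a *borrowed array*, which initially holds arbitrary data of the owner. It runs in atomic steps. Between two steps the owner may issue any number of requests. These are served by *handlers*, which are supplied by the algorithm and can use its input and private memory. A *probe* is an access to one borrowed word, and may also modify that word.

**Definition 1** *An algorithm is* transparent *if, for all initial data and all sequences of read and write requests:*

1. *each read returns the owner's current value of the requested word;*
2. *the algorithm returns the correct answer;*
3. *on termination, the array holds exactly the owner's current data.*

*It is* read-transparent *if this holds whenever all requests are reads. Its* latency *is the largest number of probes made by a single request or step.*

The owner's data may be incompressible, so the algorithm cannot begin by making room for its caches.

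## 3 Caches That Can Be Read Through

Equation 1 describes an arithmetic circuit. For each $T$, $\mathbf y$ and $\mathbf c$, one gate forms the product and another adds it to the preceding partial sum. This gives $G\le R$ gates, each with at most two gates as operands. We number them so that operands come first and the output comes last. We also multiply all leaf values by $2^b$. The circuit then computes the integer $2^{nb}\Pr(\mathbf e)$.

### 3.1 The Owner's Data as Noise

Give gate $g$ one borrowed word, regarded as an integer $0\le u_g<2^b$. The *noisy circuit* adds $u_g$ to the result of each gate $g$ before passing it on.

To separate the answer from the noise, we *mark* the left child of every dtree node whose children are both leaves. Let $\ell\le n/2$ be the number of marked leaves. Every internal node has a marked leaf below it. Multiply the values of the marked leaves by an integer $\Lambda$, and let $F(\Lambda)$ be the output of the noisy circuit. Then

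$$F(\Lambda)=2^{nb}\Pr(\mathbf e)\,\Lambda^\ell+\text{terms of lower degree}.\tag{2}$$

The values in the noisy circuit are too long for the borrowed words. We therefore evaluate the circuit modulo one small number at a time, and reconstruct $F(\Lambda)$ in private memory.

For example, suppose that two gates with values $3\Lambda$ and $5\Lambda$ feed a product gate, and that the three words hold 7, 2 and 4. Then

$$F(\Lambda)=(3\Lambda+7)(5\Lambda+2)+4,\qquad F(1000)=15{,}041{,}018,$$

and the true product 15 appears in the leading digits. While we work modulo 11, the words hold 4, 8 and 3. If the owner asks for the third word at that moment, the handler returns $3-4\cdot8\equiv4\pmod{11}$.

### 3.2 The Algorithm

We need to add a residue to a word reversibly. For a modulus $m$, define

$$u\oplus v=m\lfloor u/m\rfloor+((u+v)\bmod m),$$

and define $\ominus$ in the same way with $u-v$. These operations permute each block of $m$ consecutive integers. The last block below $2^b$ may be incomplete, and on it we let both operations do nothing.

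We avoid that block by a shift. All moduli will be at most $P=2^{\lfloor b/2\rfloor}$. Preliminary scans find a number $\sigma$ such that every borrowed word is below $2^b-P$ after adding $\sigma$ modulo $2^b$. We write $U[g]$ for word $g$ viewed through this shift, and take $u_g$ to be its initial value. The same integers $u_g$ thus serve for all moduli.

In Figure 1, `op(g)` applies the operation of gate $g$ modulo $m$. Each operand is either a scaled leaf value or the current content $U[g']$ of an earlier gate. The private variable $f$ is initially 0.

```
EVAL(Λ)
01. for each modulus m in m_1, ..., m_50n do
02.     for g ← 1 to G do, in one step,
03.         U[g] ← U[g] ⊕ op(g);  f ← g
04.     record U[G] mod m
05.     for g ← G down to 1 do, in one step,
06.         U[g] ← U[g] ⊖ op(g);  f ← g − 1
07. return the least nonnegative integer with the recorded residues

READ(g)
01. if g > f, return (U[g] − σ) mod 2^b
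02. else return ((U[g] ⊖ op(g)) − σ) mod 2^b
```

*Figure 1: Evaluating the noisy circuit. The modulus $m_j$ is the largest power of the $j$-th prime that does not exceed $P$.*

By Equation 2, the values $F(0),\ldots,F(\ell)$ determine $\Pr(\mathbf e)$.

**Theorem 1** *There is a deterministic read-transparent algorithm that computes $\Pr(\mathbf e)$ exactly in $O(\ell nR)$ steps, using $O(n)$ private words and $R$ borrowed words. Its latency is 3. Each step and each read takes $O(w+\log n)$ word operations.*

If every internal node has a leaf child, then $\ell=1$ and the algorithm takes $O(nR)$ steps. For a general dtree we obtain the same bound when the network has no zeros. A large $\Lambda$ then turns the owner's data into a small relative error at every gate, much like floating-point rounding.

**Theorem 2** *Suppose that all CPT entries are positive, and let $\Lambda=2^{3b}$. Then*

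$$\Pr(\mathbf e)\le \frac{F(\Lambda)}{2^{nb}\Lambda^\ell}\le(1+2^{-b})\Pr(\mathbf e).$$

*This estimate takes $O(nR)$ steps, with the memory and latency of Theorem 1.*

One can also trade borrowed words for latency. Give words only to every $k$-th partial sum of Equation 1 and to the last one, and recompute the other gates when needed. This amounts to setting their noise to zero, so the analysis is unchanged. We then borrow $\sum_T\mathsf{context}(T)^\#\lceil\mathsf{cutset}(T)^\#/k\rceil$ words, and the latency is at most $2k+2$. For large $k$, we borrow exactly one word for each cache entry of recursive conditioning.

## 4 Allowing the Owner to Write

A write damages the algorithm above in two ways. It changes an operand that is needed to decode other words, and it changes the noise between one modulus and the next. Private memory can postpone only $O(n)$ writes.

If the owner cannot see our choices, we could work in a random region of a much larger array and hope that it is not written to. This gives no worst-case guarantee. We instead construct bits that the owner cannot change quickly, even on purpose.

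### 4.1 Slowly Changing Words

Let $B=2^b$, and fix a constant $k\ge16$. Sort the $B^k$ tuples of $k$ words by the sum of their entries, breaking ties lexicographically. The rank of a tuple, written in base $B$, is again a tuple of $k$ words. Ranking is therefore a permutation that can be applied in place. We call the most significant word of the rank the *lead* of the tuple. Changing one entry by $\Delta$ changes the lead by at most $2\Delta/\sqrt k+2$.

We now iterate this contraction.

**Definition 2** *A* damping tree *is a complete $k$-ary tree whose leaves have the owner's words as their values. The value of an internal node is the lead of the values of its children. The tree is stored by keeping the value of the root and, for each internal node, the other $k-1$ words of the rank.*

A tree with $K$ leaves occupies exactly $K$ words. To read a leaf, we descend from the root and invert one rank at each level. To write a leaf, we make the same descent and then recompute the ranks upwards.

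**Lemma 1** *Fix $\epsilon>0$. There is a constant $k$ such that, for every $\delta$ with $4/B\le\delta\le1/2$, some damping tree has height $O(\log(1/\delta))$, has $O(\delta^{-2-\epsilon})$ leaves, and has a root value that changes by at most $2\delta B$ under any write.*

### 4.2 Running on the Stable Bits

The algorithm has four phases.

1. Recode the array as $Rb$ damping trees, with root values $r_1,\ldots,r_{Rb}$.
2. Find a shift $\theta$ such that every $(r_j+\theta)\bmod B$ is far from both 0 and $B/2$ on the circle. Call its most significant bit a *stable bit*.
3. Group the stable bits into $R$ words, and run the algorithm of Theorem 1 with these as its borrowed array.
4. Undo the recoding.

The write handler also executes the next step of the algorithm. The number of writes during phases 2 and 3 is then at most the number of steps in those phases. We make the trees tall enough that so few writes cannot change a stable bit.

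Read-transparency is essential in phase 3. Every request needs the true value of a root, while the inference algorithm is altering that root's most significant bit. Procedure READ supplies the missing bit.

**Theorem 3** *For every fixed $0<\epsilon\le1$, there is a deterministic transparent algorithm that computes $\Pr(\mathbf e)$ exactly, using $O(n)$ private words. The number of borrowed words and the number of steps are at most $\mathrm{poly}(n)R^{5+\epsilon}$. Its latency is $O(w+\log n)$. Each step, read and write takes $O((w+\log n)^2)$ word operations.*

Phases 2 and 3 take only $O(n^2R)$ steps. If the array is left in recoded form, this is the cost of each further query.

## 5 Limits of Transparency

Procedure READ has two further properties. It is *nonadaptive*: given the private state, the addresses it probes do not depend on the array. It is also *one-to-one*: given the private state, the map from array contents to the list of all read answers is a bijection. The latter holds because each answer is a permutation of its own word once the earlier words are fixed.

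Among handlers with these properties, two probes do not suffice to make borrowed memory useful.

**Theorem 4** *Suppose that a deterministic read-transparent algorithm has constant latency, uses $s$ private words, and borrows at most $2^b$ words. Suppose that its read handler is nonadaptive and one-to-one, makes at most two probes, and takes time at most $\tau$. Then the same answer can be computed with $O(s+b)$ private words and no borrowed memory, with a slowdown polynomial in $2^b$, $s$ and $\tau$.*

Such a two-probe version of Theorem 1 would therefore give exact inference in ordinary linear space and $\mathrm{poly}(n)\exp(O(w))$ time. This is the improvement conjectured to be impossible in [1].

Our second limit explains why Section 4 borrows so much memory. It applies to every deterministic method that keeps some bits fixed, whatever its latency.

**Theorem 5** *Consider a deterministic scheme that maintains an arbitrary $M$-bit string, under single-bit writes, in $M+S$ bits of storage, where $S\ge1$. Suppose that $N$ designated storage bits keep their values during the first $t\ge2$ writes after initialization, for all initial strings and all writes. If $N\ge2S+2\log(M+1)$, then*

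$$M>\frac{2N(t-1)^2}{S^2}.$$

In our application $N,t\ge R$ and $S=\mathrm{poly}(n)$, so this approach needs $R^3/\mathrm{poly}(n)$ words. The theorem does not cover algorithms that tolerate changes in their noise.

## 6 Relation to Catalytic Computation and Succinct Coding

Buhrman, Cleve, Koucký, Loff and Speelman [2] introduced catalytic computation and showed that it can evaluate circuits of logarithmic depth. Applied to a balanced dtree, their methods already suggest inference in $\mathrm{poly}(n)\exp(O(w))$ time when the borrowed memory is held exclusively. Recent work has improved the time and space of catalytic algorithms [4, 7, 12, 14]. We are not aware of earlier work that requires the owner's reads or writes to be served during the run.

Section 3 uses several existing ideas. Cook and Pyne [7] count paths by pushing values through uncleared registers and comparing two runs. Procedure EVAL extends their pass to circuits that multiply intermediate results. Cancelling register contents by interpolation is the idea of Cook and Mertz [6], and the shift $\sigma$ is a standard device; see [12, Remark 3.3]. What we add is the choice to cancel noise only at the output, so that every word stays decodable from its operands, together with the treatment of noise as rounding error in Theorem 2.

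Ranking is enumerative coding [8], and storing ranks along a tree for local access resembles Pătraşcu's succinct structures [15]. Shifting before rounding to obtain stable digits was used by Saks and Zhou [18]. Damping trees combine these ideas with a contraction property, which protects the computation from adversarial writes. The proof of Theorem 4 relies on results about unambiguous reachability [3, 5], and that of Theorem 5 on Harper's inequality [10, 11].

## 7 Conclusion

The caches of recursive conditioning can share memory with the data of a running program. Under the assumptions of Section 2, and with linear private memory, an owner who only reads costs us a factor of at most $O(n^2)$ in steps. An owner who also writes costs us a constant factor in the exponent. In neither case does the factor $\log n$ of linear-space conditioning appear in the exponent.

The construction for writes is far from practical. It remains open whether its exponent 5 can be lowered to 3, and whether a different approach can go below 3.

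## A Proofs

We write $|T|$ for the number of leaves under $T$, and $\widehat{\mathsf{val}}$ for values in the noisy circuit.

**Lemma 2** *The shift $\sigma$ can be found in $O(nR)$ steps without modifying the array. For $0\le\Lambda\le2^{3b}$, EVAL returns $F(\Lambda)$ in $O(nR)$ steps with $O(n)$ private words, and restores the array. READ is correct between any two steps.*

### Proof of Lemma 2

*The shift.* Let $Q$ be the least power of two greater than $R$. Since $QP\le2^b$, the range of a word contains $Q$ consecutive disjoint intervals of length $P$. Together they contain the contents of fewer than $Q$ borrowed words. Repeatedly scan the array and keep the half of the remaining intervals that contains fewer words. After $O(\log R)=O(n)$ scans, one empty interval remains. Choose $\sigma$ to move it to $[2^b-P,2^b)$. Every $u_g$ then lies in a complete block for every modulus $m\le P$.

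*Size of the output.* We claim that $\widehat{\mathsf{val}}(T,\mathbf y)\le2^{5b(2|T|-1)}$. A leaf has value at most $2^{4b}$. The value of an internal node is a sum of at most $R/2$ products and at most $R$ noise words. By induction, each of these is at most $2^{5b(2|T|-2)}$. Since $3R/2\le2^{5b}$, the claim follows. Hence $0\le F(\Lambda)<2^{10nb}$.

*The moduli.* The first $50n$ primes are $O(n\log n)$. They are at most $P$, because $R\ge2(n-1)$ and $c$ is large. The largest power of such a prime not exceeding $P$ is at least $\sqrt P\ge2^{b/5}$. The moduli are therefore pairwise coprime, and their product is at least $2^{10nb}$.

*One modulus.* The following invariant holds after each step. For $g>f$, we have $U[g]=u_g$. For $g\le f$, we have $U[g]=u_g\oplus\mathtt{op}(g)$, and this is congruent modulo $m$ to the noisy value of $g$. Line 03 preserves the invariant because the operands of $g$ precede $g$. Line 06 preserves it because those operands have not yet been restored.

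The invariant shows that READ is correct, that line 04 records $F(\Lambda)\bmod m$, and that the array is restored when $f=0$. The Chinese remainder theorem then gives $F(\Lambda)$.

*Cost.* There are $O(n)$ passes of $O(R)$ steps each. Finding the moduli by trial division and combining the residues take $O(n^2)=O(nR)$ word operations, on integers of $O(n)$ words. ∎

### Proof of Theorem 1

Let $\ell(T)$ be the number of marked leaves under $T$. We claim that $\widehat{\mathsf{val}}(T,\mathbf y)$ is a polynomial in $\Lambda$ of degree at most $\ell(T)$, in which $\Lambda^{\ell(T)}$ has coefficient $2^{b|T|}\mathsf{val}(T,\mathbf y)$.

This holds at the leaves and is preserved by the products and sums of Equation 1. The noise added at an internal node does not affect the coefficient, since it is constant in $\Lambda$ and $\ell(T)\ge1$. This proves Equation 2. Taking the $\ell$-th finite difference gives

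$$\sum_{\Lambda=0}^{\ell}(-1)^{\ell-\Lambda}\binom{\ell}{\Lambda}F(\Lambda)=\ell!\,2^{nb}\Pr(\mathbf e).$$

We find $\sigma$ once and accumulate this sum in $O(n)$ private words. By Lemma 2, this takes $O(\ell nR)$ steps.

A step or read probes one word and at most two operands. To locate the operands, we find the dtree node of $g$ by binary search among $n-1$ offsets, and then decode an instantiation of at most $w+1$ variables. This takes $O(w+\log n)$ operations. ∎

### Proof of Theorem 2

Let $v(T,\mathbf y)$ denote the value with scaled leaves and no noise. All scaled leaf values are positive integers, and every internal node has a marked leaf below it. Every noiseless product gate therefore has value at least $\Lambda$.

Put $\gamma=2^{b+1}/\Lambda=2^{1-2b}$. We claim that

$$v(T,\mathbf y)\le\widehat{\mathsf{val}}(T,\mathbf y)\le(1+\gamma)^{|T|-1}v(T,\mathbf y).$$

The lower bound holds because the noise is nonnegative. The upper bound holds at the leaves. At an internal node, consider a term of Equation 1 with noiseless value $p$. It comes with two noise words, whose sum is below $2^{b+1}\le\gamma p$. By induction, its contribution is at most

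$$\big((1+\gamma)^{|T|-2}+\gamma\big)p\le(1+\gamma)^{|T|-1}p.$$

Summing proves the claim. Finally, $(1+\gamma)^n\le1+2n\gamma\le1+2^{-b}$, since $4n\le2^b$. Only one call to EVAL is needed. ∎

### Proof of Lemma 1

Mattner and Roos [13] show that, for $k\ge3$, a sum of $k$ independent uniform variables on $\{0,\ldots,B-1\}$ takes each value with probability less than $\sqrt{6/(\pi(B^2-1)k)}$. Thus at most $aB^{k-1}$ tuples have any given sum, where $a=2/\sqrt k\le1/2$.

If the sums of two tuples differ by at most $\Delta$, their ranks differ by at most $(\Delta+1)aB^{k-1}$. Their leads then differ by at most $a(\Delta+1)+1\le a\Delta+2$.

A write changes one leaf by less than $B$, and changes at most one child of each ancestor. In a tree of height $h$, the root therefore changes by at most

$$a^hB+\frac{2}{1-a}\le a^hB+4.$$

Take the least $h$ with $a^h\le\delta$. The change is then at most $2\delta B$, and the number of leaves is

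$$k^h\le k\,\delta^{-2\log k/(\log k-2)}.$$

This is $O(\delta^{-2-\epsilon})$ for a large enough constant $k$. ∎

### Proof of Theorem 3

*Parameters.* Let $L=Rb$ and $q=\lfloor\log L\rfloor+1$. Let $D$ be $Lq$ plus the step bound of Theorem 1, so that $D=O(n^2R)$. Put

$$d=\frac{B}{64L},\qquad\delta=\frac1{128LD}.$$

Since $c$ is large, $\delta\ge4/B$ and $d\ge1$. We use $L$ trees given by Lemma 1, applied with $\epsilon/2$. They occupy $O(L\delta^{-2-\epsilon/2})=\mathrm{poly}(n)R^{5+\epsilon}$ words.

*Phases 1 and 4.* The value of a node is initially placed in the location of its leftmost leaf. One step replaces the values of $k$ siblings by the $k$ words of their rank, with the lead first. We perform these steps level by level, from left to right. Two counters record which nodes have been processed.

At every moment the array is a forest of damping trees, possibly of different heights. A request is served in the tree that currently contains its leaf. Phase 4 inverts the steps in reverse order. Neither phase needs a bound on the number of writes.

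*Drift.* Phases 2 and 3 together will take at most $D$ steps, so they contain at most $D$ writes. By Lemma 1, each $r_j$ stays within $2\delta BD=d$ of its value at the start of phase 2.

*Phase 2.* The *position* of tree $j$ is $r_j\bmod(B/2)$, on a circle of length $B/2$. We maintain a half-open arc $J$ that contains the initial positions of at most $\nu$ trees. We begin with $J=[0,B/2)$ and $\nu=L$.

In one round, trim $d$ from both ends of $J$ and split the remainder in half. Scan the roots once, and count how many are seen in each half. Every tree counted had its initial position in $J$, so one half has count at most $\nu/2$. Trim $d$ from both ends of that half to obtain the new arc. Every tree whose initial position is in the new arc was counted in that half. We may therefore replace $\nu$ by $\nu/2$.

A round changes the length $\lambda$ to $\lambda/2-3d$. After $q$ rounds, $J$ contains no initial position and has length at least $B/(4L)-6d=10d$. Choose an integer $x\in J$ at distance more than $d$ from both ends, and let $\theta=-x\bmod B$. By the drift bound, the most significant bit $\beta_j$ of $(r_j+\theta)\bmod B$ stays constant until phase 3 ends.

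*Phase 3.* The stored root of tree $j$ will always be $(r_j+z_jB/2)\bmod B$ for some bit $z_j$, initially 0. The bits $z_j$ are not stored. After adding $\theta$, the stored root has most significant bit $\beta_j+z_j\bmod2$. These $L$ bits form the array seen by the algorithm of Theorem 1. It flips one of them by adding $B/2$ to the stored root.

To serve a request in tree $j$, call READ to obtain $\beta_j$. The other bits of $(r_j+\theta)\bmod B$ are given by the stored root. This determines $r_j$, and the request proceeds as in Section 4.1. If a write changes $r_j$ to $r'_j$, add $r'_j-r_j$ to the stored root modulo $B$.

Such a write changes neither $z_j$ nor $\beta_j$. The inner algorithm therefore sees an owner who only reads. By Theorem 1, its reads are correct, it returns $\Pr(\mathbf e)$, and it ends with all $z_j=0$. Phase 4 then leaves the owner's current data in the array.

*Cost of a request.* A step or read of the inner algorithm probes at most $3b$ roots. A path in a damping tree has $O(b)$ nodes, and takes $O(b)$ probes and private words. The latency is thus $O(b)=O(w+\log n)$.

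For constant $k$, the number of tuples with sum below a given bound is a constant-length expression in binomial coefficients, by inclusion–exclusion. The same holds with a prefix of the tuple fixed. A rank therefore takes $O(1)$ word operations, and inverting it by binary search takes $O(b)$. This gives $O((w+\log n)^2)$ operations per request or step. ∎

### Proof of Theorem 4

We use two known facts. Undirected connectivity is decidable in logarithmic space [17]. Also, reachability is decidable simultaneously in polynomial time and $O(\log^2V)$ space in $V$-vertex acyclic graphs with at most one path from the source to each vertex [3, 5].

Simulate the algorithm with all of the owner's data equal to zero. Before each step, save the private state. This state defines a bijection $\Phi$ from array contents to read answers, and the current array must be $\Phi^{-1}(0)$. It suffices to compute a specified cell of this preimage on demand. Cells changed during the step are remembered until the step ends. We evaluate a coordinate of $\Phi$ by running the handler on proposed cell values.

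Form a multigraph with one vertex for each cell and one edge for each read request, joining the cells that it probes. A request with one probe is a loop. Since $\Phi$ is onto, any $j$ edges touch at least $j$ vertices. The total numbers of edges and vertices are equal. Each component therefore has equally many of both, and contains exactly one cycle.

From the specified cell $v_0$, follow the path to this cycle and go once around it:

$$v_0,v_1,\ldots,v_i,\ldots,v_j=v_i.$$

This walk can be generated using $O(b)$ additional bits. An edge at $v$ leads towards or along the cycle exactly when deleting it leaves $v$ in a component with fewer edges than vertices. This can be tested by connectivity queries, and we never immediately reuse an edge.

The $j$ edges of the walk depend on only $j$ cells. The map from these cells to the $j$ answers is onto, and hence one-to-one. So exactly one assignment to these cells makes all $j$ answers zero.

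Try every pair of values for $v_0$ and $v_i$. For each of the segments $v_0,\ldots,v_i$ and $v_i,\ldots,v_j$, form a layered graph of possible cell values, with the endpoint values fixed. Join values in consecutive layers when they make the corresponding read answer zero. The pair is correct exactly when both graphs can be crossed.

Each layered graph has at most one path from its source to any vertex. Otherwise, two assignments to part of a segment would agree at its endpoints and give zero on all its edges. Extending them identically to the remaining cells of the walk would give the same $j$ answers, contradicting injectivity.

The graphs have $2^{O(b)}$ vertices. The second fact therefore finds the value of $v_0$ with $2^{O(b)}$ handler calls and other operations, using $O(b^2)$ additional bits. This is $O(b)$ words. ∎

### Proof of Theorem 5

Let $V(r)=\sum_{i\le r}\binom Mi$. Harper's inequality [10, 11] states that if $A\subseteq\{0,1\}^M$ and $|A|\ge V(r)$, then at least $V(r+t)$ strings are within Hamming distance $t$ of $A$.

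Some setting of the designated bits is shared by a set $A$ of at least $2^{M-N}$ initial strings. Every string within distance $t$ of $A$ has a representation with this setting. There are only $2^{M+S-N}$ such representations. Let $r\le M$ be largest with $V(r)\le|A|$. Then

$$V(r+t)\le2^{M+S-N}.$$

In particular $r+t<M/2$, and so $V(r+1)>|A|\ge2^{M-N}$. It follows that $V(r+t)<2^SV(r+1)$.

Write $r+t=(1/2-\gamma)M$. The binary entropy satisfies $H(p)\ge4p(1-p)$, so

$$V(r+t)\ge\frac{2^{MH(1/2-\gamma)}}{M+1}\ge\frac{2^{M(1-4\gamma^2)}}{M+1}.$$

Hence $4\gamma^2M\ge N-S-\log(M+1)\ge N/2$.

For $j<r+t$, comparing consecutive binomial coefficients gives

$$\frac{V(j+1)}{V(j)}\ge\frac{M-j}{j+1}\ge\frac{1+2\gamma}{1-2\gamma}\ge e^{4\gamma}.$$

Multiplying from $j=r+1$ to $r+t-1$ gives $e^{4\gamma(t-1)}<2^S$, so $4\gamma(t-1)<S$. Together with $\gamma^2\ge N/(8M)$, this proves the theorem. ∎
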